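\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\eps{\epsilon}

\title{Tight Iteration Bounds for Penalty Hard Thresholding in $l_0$ Regularized Convex Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many iterations Lu's quadratic penalty iterative hard thresholding (IHT) method needs, in the worst case, to find an $\eps$-approximate local minimizer of an $l_0$ regularized convex cone program. We fix the dimension $n\ge3$ and a bound on the box, the data and the Lagrange multipliers. The penalty parameters may be chosen freely, and so may the step sizes, up to the reciprocal of the Lipschitz constant. We first show that the best nondecreasing penalty schedule needs $\Theta(\eps^{-5})$ iterations for convex objectives and $\Theta(\eps^{-4}\log\eps^{-1})$ for a fixed modulus of strong convexity. We then show that over all schedules the optimal orders are $\Theta(\eps^{-3})$ and $\Theta(\eps^{-2}\log\eps^{-1})$. They are attained by \emph{lowering} the penalty once, and a feasible starting point or a uniform Slater condition does not improve them. The hard instances for these bounds depend on $\eps$. Finally, we give one two-variable second-order cone program, with a strongly convex objective and no box, on which penalty continuation has infeasibility $\Omega(k^{-1/4})$ after $k$ iterations and has unbounded iterates whenever the penalty tends to infinity.
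\end{abstract}

\section{Introduction}\label{intro}

Sparse solutions of a convex cone program are often sought through the problem
\begin{equation}\label{P}
\min\{f(x)+\lambda\|x\|_0:\ Ax-b\in\cK^*,\ x\in\cB\},\qquad \cB=\{x\in\R^n: l\le x\le u\},
\end{equation}
where $f$ is smooth and convex, $\lambda>0$, $l\le0\le u$, and $\cK^*$ is the dual of a closed convex cone $\cK$. Lu \cite{Lu} extended the iterative hard thresholding (IHT) method of \cite{BD} to \eqref{P} by running it on a quadratic penalty relaxation. For finding an $\eps$-approximate local minimizer, Theorems 4.1 and 4.2 of \cite{Lu} use a penalty parameter of order $\eps^{-1}$. They state iteration bounds of order $\eps^{-1}\log(\theta/\eps)$ for strongly convex $f$ and $\eps^{-2}\log(\theta/\eps)$ for convex $f$, where $\theta$ accounts for changes of the support. The same argument gives the same powers of $\eps$ when $\lambda=0$, which suggests that the $l_0$ term costs little.

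These theorems involve a number $t$ that bounds a Lagrange multiplier for every support. An infeasible support has no multiplier. So, read literally, $t$ is finite only if $x=0$ is feasible, and then $0$ is already a local minimizer. Assumption 1 of \cite{Lu} asks for multipliers on feasible supports only, and this is the setting we study. We show that the stated bounds fail in it, and we find the best bounds that any choice of the penalty parameters can give.

For penalty methods in convex cone programming, upper bounds were established by Lan and Monteiro \cite{LM}. Necoara, Patrascu and Glineur \cite{NPG} treat problems without multipliers and give an example for the tightness of their estimates, and Li, Fang and Lin \cite{LFL} study increasing penalties. Ouyang and Xu \cite{OX} prove oracle lower bounds for affinely constrained convex problems of large dimension. The upper bounds of \cite{KMM,LMX,GG} allow nonconvex objectives, but not discontinuous ones. For objectives containing $\|x\|_0$, the penalty and multiplier methods of \cite{LZ,DJKM} have asymptotic guarantees. The first uses a known feasible point, while the second may have infeasible limits. It is also known that thresholding methods gain fixed points as the step size shrinks \cite{BE,HM}, and that unbounded penalties can weaken the stationarity of limit points \cite{BM}. We know of no earlier iteration lower bound for the penalty IHT method.

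In this paper the penalty parameter and the step size may change at every iteration, subject to the usual Lipschitz restriction on the step. We call such a choice a \emph{schedule}. In fixed dimension $n\ge3$, and with bounded data (Assumption \ref{A}), we obtain the following worst-case orders for the best schedule. An instance is \emph{regular} if its starting point is feasible or it satisfies a uniform Slater condition.
\begin{center}
\begin{tabular}{llcc}
\hline
Instances & Objective $f$ & Nondecreasing penalty & Arbitrary penalty\\
\hline
all & convex & $\Theta(\eps^{-5})$ & $\Theta(\eps^{-3})$\\
all & strongly convex & $\Theta(\eps^{-4}\log\eps^{-1})$ & $\Theta(\eps^{-2}\log\eps^{-1})$\\
regular & convex & $\Theta(\eps^{-3})$ & $\Theta(\eps^{-3})$\\
regular & strongly convex & $\Theta(\eps^{-2}\log\eps^{-1})$ & $\Theta(\eps^{-2}\log\eps^{-1})$\\
\hline
\end{tabular}
\end{center}
Our bounds are also tight in the modulus of strong convexity. The lower bounds use quadratic objectives, three variables and two linear inequalities, with data depending on $\eps$. They hold even if the schedule is designed with full knowledge of the instance. The upper bounds use schedules that depend only on $n$, $\eps$ and the bound on the data. In particular, lowering the penalty once improves on every nondecreasing schedule by a factor of order $\eps^{-2}$ in the worst case.

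The paper is arranged as follows. Subsection \ref{notation} fixes the notation, the method and the problem class. Section \ref{tech} collects some properties of the IHT step. Sections \ref{mono} and \ref{arb} prove the lower bounds, and Section \ref{upper} proves the matching upper bounds. In Section \ref{dyn} we study the dynamic penalty update of \cite{Lu} on an instance that does not depend on $\eps$. Section \ref{conclude} contains concluding remarks.

\subsection{Notation and setting}\label{notation}

Norms are Euclidean, logarithms are natural, and $r_+=\max\{r,0\}$. We write $\Pi_\Omega$ and $\cN_\Omega$ for the projection onto and the normal cone of a closed convex set $\Omega$, and $\cU(r)$ for the closed ball of radius $r$ about $0$. Let $I(x)=\{i:x_i=0\}$ and $\cB_I=\{x\in\cB:x_I=0\}$. The function $f$ is convex on $\R^n$ and $\nabla f$ is $L_f$-Lipschitz, with $L_f>0$. For $\rho\ge0$ put
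\[
d(x)=\mathrm{dist}(Ax-b,\cK^*),\qquad \Phi_\rho=f+\frac\rho2d^2,\qquad \Psi_\rho=\Phi_\rho+\lambda\|\cdot\|_0,\qquad L_\rho=L_f+\rho\|A\|^2 .
\]
Then $\Phi_\rho$ is convex and $\nabla\Phi_\rho$ is $L_\rho$-Lipschitz \cite{LM}. We use the solution concept of \cite{Lu}.

\begin{definition}
A point $x\in\cB$ is \emph{$\eps$-stationary} if some $\mu\in-\cK$ satisfies
\[
\mu^T\Pi_{\cK^*}(Ax-b)=0,\qquad \nabla f(x)+A^T\mu\in-\cN_{\cB_{I(x)}}(x)+\cU(\eps).
\]
It is an \emph{$\eps$-approximate local minimizer} if, in addition, $d(x)\le\eps$.
\end{definition}

\noindent{\bf Penalty IHT method for \eqref{P}:}\\
Let $x^0\in\cB$ be given. For $k=0,1,\ldots$:
\begin{itemize}
\item[1)] Pick $\rho_k\ge0$ and $L_k\ge L_{\rho_k}$.
\item[2)] Let $x^{k+1}$ be any solution of
\begin{equation}\label{step}
\min_{x\in\cB}\Big\{\nabla\Phi_{\rho_k}(x^k)^T(x-x^k)+\frac{L_k}2\|x-x^k\|^2+\lambda\|x\|_0\Big\}.
\end{equation}
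\end{itemize}
{\bf end}

\medskip
The schedule $\{(\rho_k,L_k)\}$ is \emph{monotone} if $L_k\ge L_{\rho_j}$ whenever $j\le k$. This holds if either $\{\rho_k\}$ or $\{L_k\}$ is nondecreasing. All our results hold however ties in \eqref{step} are broken.

In Sections \ref{tech}--\ref{upper} we fix $n\ge3$, $M\ge100$, $\sigma\in[0,1]$ and $\eps\in(0,10^{-5}]$, and consider the following instances.

\begin{assumption}\label{A}
Problem \eqref{P} is feasible and $f-\frac\sigma2\|\cdot\|^2$ is convex. Each of $\lambda$, $1/\lambda$, $L_f$, $\|A\|$, $\mathrm{diam}\,\cB$ and $\max_\cB\|\nabla f\|$ is at most $M$. Whenever $\min\{f(x):Ax-b\in\cK^*,\ x\in\cB_I\}$ is feasible, it has a Lagrange multiplier of norm at most $M$.
\end{assumption}

Such an instance is \emph{regular} if $d(x^0)=0$, or if $A\hat x-b+\cU(1/M)\subseteq\cK^*$ for some $\hat x\in\cB$. All bounds are expressed through
\[
\nu=\max\{\sigma,\eps\},\qquad T=\frac1\nu\Big(1+\log\frac\nu\eps\Big).
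\]
Thus $T=\eps^{-1}$ for $\sigma=0$, and $T=\Theta(\log\eps^{-1})$ for fixed $\sigma>0$.

\section{Technical preliminaries}\label{tech}

In this section we record the properties of one IHT step and then bound the time to stationarity for fixed parameters. Statements (a) and (b) of the first lemma are essentially in Section 3 of \cite{Lu}, and the other two are standard.

\begin{lemma}\label{one}
Let $x^+$ solve \eqref{step} with $(x^k,\rho_k,L_k)=(x,\rho,L)$, where $L>0$. Put $s=x-\nabla\Phi_\rho(x)/L$ and $\pi=\Pi_\cB(s)$.
\begin{itemize}
\item[(a)] For each $i$, $x_i^+\in\{0,\pi_i\}$. If $s_i^2<2\lambda/L$ then $x_i^+=0$, and if $\pi_i^2>2\lambda/L$ then $x_i^+=\pi_i$.
\end{itemize}
If $x\in\cB$ and $L\ge L_\rho$, then also:
\begin{itemize}
\item[(b)] $\Psi_\rho(x^+)\le\Psi_\rho(x)-\frac{L-L_\rho}2\|x^+-x\|^2$.
\item[(c)] $\Psi_\rho(x^+)\le\Psi_\rho(y)+\frac L2\|y-x\|^2$ for all $y\in\cB$.
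\item[(d)] $x^+$ is $2L\|x^+-x\|$-stationary.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The subproblem is separable. In coordinate $i$ it chooses between $\pi_i$ and $0$ by comparing $s_i^2-(s_i-\pi_i)^2$ with $2\lambda/L$. Since $\pi_i$ lies between $0$ and $s_i$, the former number lies in $[\pi_i^2,s_i^2]$.

(b), (c) By the descent lemma and the optimality of $x^+$, every $y\in\cB$ satisfies
\[
\Psi_\rho(x^+)+\frac{L-L_\rho}2\|x^+-x\|^2\le\Phi_\rho(x)+\nabla\Phi_\rho(x)^T(y-x)+\frac L2\|y-x\|^2+\lambda\|y\|_0 .
\]
Taking $y=x$ gives (b), and the convexity of $\Phi_\rho$ gives (c).

(d) On $\cB_{I(x^+)}$ we have $\|\cdot\|_0\le\|x^+\|_0$, so $x^+$ minimizes the quadratic part of \eqref{step} over this set. Hence $\nabla\Phi_\rho(x)+L(x^+-x)\in-\cN_{\cB_{I(x^+)}}(x^+)$. This vector is within $2L\|x^+-x\|$ of $\nabla\Phi_\rho(x^+)=\nabla f(x^+)+A^T\mu$, where $\mu=\rho[Ax^+-b-\Pi_{\cK^*}(Ax^+-b)]$. By Moreau's decomposition, $\mu\in-\cK$ and $\mu^T\Pi_{\cK^*}(Ax^+-b)=0$.
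\end{proof}

The next recursion is of a familiar kind (see, for example, \cite{Nes}).

\begin{lemma}\label{rec}
Let $C,\Gamma\ge0$. If $E_{j+1}\le(1-\theta)E_j+C\theta^2/2+\Gamma$ for all $\theta\in[0,1]$ and $0\le j<J$, where $J\ge1$, then $E_J\le2C/J+\Gamma J$.
\end{lemma}

\begin{proof}
The choice $\theta=2/(j+2)$ gives $(j+1)(j+2)E_{j+1}\le j(j+1)E_j+2C+J(J+1)\Gamma$. Sum over $j<J$ and divide by $J(J+1)$.
\end{proof}

We now bound the time to stationarity. We count all visits to a given support together, whether or not they are consecutive, so no nondegeneracy condition is needed.

\begin{lemma}\label{count}
Suppose that Assumption \ref{A} holds, and that $\rho_k\equiv\rho$ and $L_k\equiv L\ge\max\{1,2L_\rho\}$. If $I(x^k)$ takes at most $S$ distinct values, then $x^k$ is $\eps$-stationary for some $k\le1+3M^2SLT$.
\end{lemma}

\begin{proof}
Call step $k$ \emph{long} if $\Psi_\rho(x^k)-\Psi_\rho(x^{k+1})>\eps^2/(16L)$. If step $k$ is not long, Lemma \ref{one}(b) gives $2L\|x^{k+1}-x^k\|\le\eps$, so $x^{k+1}$ is $\eps$-stationary. It therefore suffices to show that, for each $I$, at most $3M^2LT$ long steps have $I(x^k)=I$.

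Let $k(0)<k(1)<\cdots$ be the indices with $I(x^k)=I$. Let $\bar x$ minimize $\Phi_\rho$ on $\cB_I$, and put
\[
g_j=\Phi_\rho(x^{k(j)})-\Phi_\rho(\bar x)=\Psi_\rho(x^{k(j)})-\Phi_\rho(\bar x)-\lambda(n-|I|)\ \ge0 .
\]
Apply Lemma \ref{one}(c) with $y=x^{k(j)}+\theta(\bar x-x^{k(j)})\in\cB_I$. Since $\Psi_\rho(x^k)$ is nonincreasing,
\[
g_{j+1}\le(1-\theta)g_j+\frac L2\theta^2\|x^{k(j)}-\bar x\|^2,\qquad\theta\in[0,1].
\]
Lemma \ref{rec} gives $g_j\le\nu$ for $j\ge j_1:=\lceil2LM^2/\nu\rceil$. If $\sigma>0$, then $\|x^{k(j)}-\bar x\|^2\le2g_j/\sigma$, and $\theta=\sigma/(2L)$ gives $g_{j+1}\le(1-\sigma/(4L))g_j$. Put $j_2=\lceil(8L/\nu)\log(\nu/\eps)\rceil$, which is zero unless $\nu=\sigma>\eps$. In all cases $g_j\le\eps^2/\nu$ for $j\ge j_1+j_2$. As $g_j\ge0$, at most $1+16L/\nu$ of the steps $k(j)$ with $j\ge j_1+j_2$ are long. Finally, $j_1+j_2+1+16L/\nu\le3M^2LT$.
\end{proof}

\section{A lower bound for monotone schedules}\label{mono}

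In this section we construct an instance on which a necessary coordinate cannot enter the support until the penalty has order $\eps^{-4}$. Its entry moves the optimal value of another coordinate, which must then travel a fixed distance with very short steps.

Here and in Section \ref{arb} we take $n=3$ and $\cK=\R^2_+$, and $L_f$ is the least Lipschitz constant of $\nabla f$. For $n>3$, add coordinates with $l_i=u_i=0$, zero columns in $A$, and terms $x_i^2/2$ in $f$.

Let $\lambda=18$, $\cB=[0,2]\times[0,8]^2$, $x^0=(0,5,5)$, and
\begin{equation}\label{ex1}
\begin{gathered}
f(x)=2(x_1-3)^2+2(x_2-5-x_1)^2+2\nu(x_3-5+x_1)^2,\\
Ax-b=\begin{pmatrix}\eps(x_1-1)-(x_2-5-x_1)\\ \eps(x_1-1)+(x_2-5-x_1)\end{pmatrix}.
\end{gathered}
\end{equation}

We first check Assumption \ref{A}. For $\nu=1$ the Hessian of $f$ has eigenvalues $4$ and $4(2\pm\sqrt3)$, all in $[1,15]$. In general it lies between $\nu$ times that matrix and the matrix itself. So $f$ has modulus at least $\nu$, and $8\le L_f\le15$, the lower bound coming from the first diagonal entry. Also $2\le\|A\|^2\le5$, $\mathrm{diam}\,\cB\le12$, and $\|\nabla f\|\le70$ on $\cB$. The constraint reads $|x_2-5-x_1|\le\eps(x_1-1)$, so only $I=\emptyset$ and $I=\{3\}$ are feasible. The minimizers of $f$ over these two sets $\cB_I$ are $(2,7,3)$ and $(2,7,0)$. Both satisfy the constraint, so $\mu=0$ is a multiplier in both cases.

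\begin{lemma}\label{barrier}
For the instance \eqref{ex1}, the following statements hold.
\begin{itemize}
\item[(i)] Every $x$ with $x_1=0$ has $d(x)\ge\sqrt2\,\eps$.
\item[(ii)] Let $\rho<9\eps^{-4}$ and $L\ge2$. If $x^+$ solves \eqref{step} at $x^0$ with these parameters, then $x^+=x^0$ or $\Psi_\rho(x^+)>\Psi_\rho(x^0)$.
\item[(iii)] Every $\eps$-approximate local minimizer with $0<x_3<8$ has $|x_3-3|\le\eps/(4\nu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_i=(b-Ax)_{i,+}$ be the two violations, so that $d(x)^2=r_1^2+r_2^2$.

(i) If $x_1=0$, then $r_1+r_2\ge2\eps$.

(ii) We have $Ax^0-b=(-\eps,-\eps)$ and $\nabla\Phi_\rho(x^0)=(-12-2\rho\eps^2,0,0)$. Since $25>2\lambda/L$, Lemma \ref{one}(a) gives $x^+=(w,5,5)$ for some $w\ge0$. Suppose that $w>0$. Then $f(x^+)\ge2(w-3)^2+2w^2\ge9=f(x^0)-9$. At $x^+$ we have $r_1\ge\eps-(1+\eps)w$ and $r_2\ge\eps+(1-\eps)w$, so $(1-\eps)r_1+(1+\eps)r_2\ge2\eps$. By the Cauchy--Schwarz inequality,
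\[
\tfrac12d(x^+)^2\ge\frac{\eps^2}{1+\eps^2}\ge\tfrac12d(x^0)^2-\eps^4 .
\]
Hence $\Psi_\rho(x^+)-\Psi_\rho(x^0)\ge\lambda-9-\rho\eps^4>0$.

(iii) From $d(x)\le\eps$ we get $x_1>0$ and $|x_2-5-x_1|\le2\eps$, so $0<x_2<8$. If $x_1<2$, then $x$ is interior to $\cB$, and $\|\nabla f(x)+A^T\mu\|\le\eps$ for some $\mu\le0$. But $v=(1,1,-1)$ satisfies $Av=(\eps,\eps)$, so
\[
v^T(\nabla f(x)+A^T\mu)\le4(x_1-3)\le-4,
\]
which is impossible. Thus $x_1=2$. The third column of $A$ is zero, and stationarity in the third coordinate reads $4\nu|x_3-3|\le\eps$.
\end{proof}

\begin{theorem}\label{low1}
Apply the penalty IHT method to \eqref{ex1} with any monotone schedule. If $x^k$ is an $\eps$-approximate local minimizer, then $k\ge2\eps^{-4}T$.
\end{theorem}

\begin{proof}
By Lemmas \ref{barrier}(ii) and \ref{one}(b), the method stays at $x^0$ until it first uses a penalty $\rho_j\ge9\eps^{-4}$. By monotonicity, that step and all later steps have $L_i\ge18\eps^{-4}$.

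In step $i$, the gradient step in the third coordinate gives
\[
\Big(1-\frac{4\nu}{L_i}\Big)x_3^i+\frac{4\nu}{L_i}(5-x_1^i).
\]
Here $4\nu/L_i\le1/2$ and $5-x_1^i\in[3,5]$. By induction this number lies in $[3,5]$, and it equals $x_3^{i+1}$ because $9>2\lambda/L_i$. Hence $x_3^{i+1}-3\ge(1-4\nu/L_i)(x_3^i-3)$. Using $1-r\ge e^{-2r}$ for $r\in[0,1/2]$, we obtain
\[
x_3^k-3\ge2(1-2\nu\eps^4/9)^k\ge2\exp(-4\nu\eps^4k/9).
\]
Lemma \ref{barrier}(iii) now yields $k\ge\frac9{4\nu\eps^4}\log\frac{8\nu}\eps\ge2\eps^{-4}T$.
\end{proof}

\begin{remark}
Suppose that $t$ in \cite{Lu} is only required to bound multipliers on feasible supports. For fixed $t$ and small $\eps$, the penalty prescribed by Theorem 4.1 of \cite{Lu} leaves the method at $x^0$ forever on \eqref{ex1} with $\nu=1$. For Theorem 4.2 of \cite{Lu}, delete the last term of $f$ and start from $(0,5,0)$. The perturbed penalty objective is $36+O(\eps)$ there, and it is at least $38$ wherever $x_1\ne0$. So $x_1$ again stays zero. By Lemma \ref{barrier}(i), neither method ever satisfies $d(x)\le\eps$, even after a final projected gradient step on the current support. Lemma \ref{barrier}(ii) also shows that the line search variant of \cite{Lu}, with $L_{\min}\ge2$, cannot leave $x^0$ while $\rho<9\eps^{-4}$.
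\end{remark}

\begin{remark}
Extrapolation does not remove the barrier. Replace $x^k$ in \eqref{step} by $x^k+\omega_k(x^k-x^{k-1})$, where $\omega_k\in[0,1]$ and $x^{-1}=x^0$, and keep the schedule monotone. As before, every step that moves has $L_k\ge18\eps^{-4}$. While $x_3^k,x_3^{k-1}\in[4,6]$, we have $|\partial_3f|\le28\nu$ at the extrapolated point. So the increments of $x_3$ grow by at most $2\nu\eps^4$ per step, and by induction $|x_3^k-5|\le\nu\eps^4k(k+1)$ as long as this bound is at most $1$. By Lemma \ref{barrier}(iii), at least $\frac12\eps^{-2}\nu^{-1/2}$ iterations are needed. For $\sigma=0$ this is $\frac12\eps^{-5/2}$.
\end{remark}

\section{A lower bound for arbitrary schedules}\label{arb}

In this section we allow every schedule. A coordinate of size $\eps$ survives thresholding only if $L_k$ has order at least $\eps^{-2}$. This alone proves little, since a schedule could make progress with long steps and restore the small coordinate afterwards. In the following instance, the pull that restores it cancels the progress.

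Let $\lambda=1$, $\beta=32\eps$, $a=4\sqrt{\nu\eps}$, $\cB=[0,2]\times[0,6+\beta]\times[0,6]$ and $x^0=(\beta,6,6)$. We use the coordinates
\[
\xi=x_1-\beta,\qquad y=x_2-6,\qquad z=6-x_3,
\]
in which $x^0$ is the origin. On $\cB$ we have $\xi\ge-\beta$, $y\le\beta$ and $z\ge0$. Define
\begin{equation}\label{ex2}
f(x)=\frac12\xi^2+\frac\nu2(y^2+z^2)-y,\qquad Ax-b=\begin{pmatrix}\xi-az\\ az-y\end{pmatrix}.
\end{equation}
The singular values of $A$ are $1$ and $\sqrt{1+2a^2}$, where $a<0.013$. The point $x^0$ is feasible, and $\hat x=(1+\beta,5,6)$ has $A\hat x-b=(1,1)$. So the constraints are well conditioned, and both regularity conditions hold.

Moreover, $f$ has modulus $\nu$, $L_f=1$, and $\mathrm{diam}\,\cB$ and $\max_\cB\|\nabla f\|$ are at most $10$. Each feasible problem on a set $\cB_I$ is a convex quadratic program, so it has a multiplier $\mu=-(m_1,m_2)\le0$. If $m_1>0$, then $\xi=az\in[0,6a]$ at the solution, so $0<x_1<2$ and $m_1=\xi\le1$. If $m_2>0$, then $y=az\ge0$, so $x_2$ can be decreased within $\cB_I$, and $\nu y-1+m_2\le0$. Hence $\|\mu\|\le\sqrt2$, and Assumption \ref{A} holds.

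We measure progress by the quantity $V$ below, and compare it with the constant $Z$:
\[
W=z+a(\xi+y),\qquad V=\max\{2a\beta,\ z,\ W\},\qquad Z=\frac{a(1+\beta)}\nu .
\]
Note that $2a\beta<Z<4.1$ and $aZ=\beta(1+\beta)/2<0.6\beta$. Write $V_k$ for the value of $V$ at $x^k$.

\begin{lemma}\label{pot}
For every schedule, the iterates for \eqref{ex2} satisfy
\begin{equation}\label{inv}
|\xi|\le\beta,\qquad0\le y\le\beta,\qquad 0\le z\le V\le Z,
\end{equation}
and $Z-V_{k+1}\ge(1-2\beta^2\nu)(Z-V_k)$ for all $k\ge0$.
\end{lemma}

\begin{proof}
The relations \eqref{inv} hold at $x^0$. Suppose that they hold at $x^k$. Put $h=1/L_k$ and $\gamma=\rho_k/L_k$, so that $h+\gamma(1+2a^2)\le1$. With $p=\gamma(az-\xi)_+$ and $q=\gamma(y-az)_+$, the gradient step gives
\[
\tilde\xi=(1-h)\xi+p,\qquad\tilde y=(1-h\nu)y+h-q,\qquad\tilde z=(1-h\nu)z+a(q-p).
\]
We mark values at $x^{k+1}$ by a superscript $+$ and apply Lemma \ref{one}(a) to each coordinate. Here $2\lambda/L_k=2h\le2$.

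The number $\tilde\xi$ equals $(1-h)\xi$ or $(1-h-\gamma)\xi+\gamma az$. It is a convex combination of $\xi$, $0$ and $az$, so $\beta+\tilde\xi\in[0,2\beta]$. Therefore
\begin{equation}\label{xi}
-\beta\le\xi^+\le\tilde\xi\le\beta,\qquad\text{and}\qquad\xi^+=-\beta\ \text{ if }h>2\beta^2 .
\end{equation}
Since $q\le\gamma y$, we have $\tilde y\ge0$. So $x_2$ is not thresholded, and $y^+=\min\{\tilde y,\beta\}\in[0,\beta]$.

The map $r\mapsto r_+$ is nondecreasing and $1$-Lipschitz. Hence $q-p=\gamma'(\xi+y-2az)$ for some $\gamma'\in[0,\gamma]$, and
\[
\tilde z=\big(1-h\nu-\gamma'(1+2a^2)\big)z+\gamma'W\le V,
\]
because the two coefficients are nonnegative with sum at most $1$. Thus $6-\tilde z>1.9$, so $x_3$ is not thresholded, and $z^+=\max\{\tilde z,0\}\le V$.

It remains to bound $W^+$. If $\tilde z<0$, then $W^+=a(\xi^++y^+)\le2a\beta\le V$. If $h>2\beta^2$, then $\xi^++y^+\le0$ by \eqref{xi}, so $W^+\le z^+\le V$. In the remaining case $z^+=\tilde z$ and $h\le2\beta^2$. The terms $p$ and $q$ then cancel, and
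\begin{align*}
W^+&\le\tilde z+a(\tilde\xi+\tilde y)=(1-h\nu)W+ah\big(1-(1-\nu)\xi\big)\\
&\le(1-h\nu)V+h\nu Z\le V+2\beta^2\nu(Z-V).
\end{align*}
So in every case $V^+\le V+2\beta^2\nu(Z-V)\le Z$, which completes the induction.
\end{proof}

\begin{theorem}\label{low2}
Apply the penalty IHT method to the regular instance \eqref{ex2} with any schedule. If $x^k$ is an $\eps$-approximate local minimizer, then $k\ge2^{-13}\eps^{-2}T$.
\end{theorem}

\begin{proof}
From $d(x^k)\le\eps$ and \eqref{inv} we get $-\eps\le\xi\le\beta$, $0\le y\le aZ+\eps<\beta$ and $z<6$. Hence $I(x^k)=\emptyset$, and $v=(a,a,-1)$ is a feasible direction of $\cB$ at $x^k$. Since $Av=0$, stationarity gives
\[
-\eps\|v\|\le v^T\nabla f(x^k)=\nu W-a+a(1-\nu)\xi\le\nu(V_k-Z)+2a\beta .
\]
As $\|v\|+64a<2$, it follows that $\nu(Z-V_k)\le2\eps$. On the other hand, $V_0=2a\beta$, so $\nu(Z-V_0)\ge a(1-\beta)$. Lemma \ref{pot} then gives $a(1-\beta)\exp(-4\beta^2\nu k)\le2\eps$, that is,
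\[
4\beta^2\nu k\ge\log\Big(2(1-\beta)\sqrt{\nu/\eps}\Big)\ge\frac12\Big(1+\log\frac\nu\eps\Big).
\]
Thus $k\ge T/(8\beta^2)=2^{-13}\eps^{-2}T$.
\end{proof}

\begin{remark}
Both lower bounds survive two changes to the method.

(i) Replace $\frac\rho2d^2$ by $\varphi_\rho(d)$, where $\varphi_\rho$ is convex, $\varphi_\rho'(0)=0$ and $\varphi_\rho'$ is $\rho$-Lipschitz, and keep $L_k\ge L_{\rho_k}$. At each point, the gradient of this term is that of a quadratic penalty with parameter $\varphi_\rho'(d)/d\in[0,\rho]$ (or $0$ if $d=0$). So the run is generated by another schedule, which is monotone if the original one is.

(ii) For $\sigma=0$, the method of \cite{Lu} first adds $\frac{\eps}{4D}\|x\|^2$ to $f$, where $D=\max_\cB\|x\|$. Let $\hat f$ be the objective in \eqref{ex1} or \eqref{ex2} for $\sigma=0$ and tolerance $2\eps\le10^{-5}$, and put $f=\hat f-\frac\eps{4D}\|x\|^2$. Then $f$ is convex and $\|\nabla f-\nabla\hat f\|\le\eps/2$ on $\cB$. The multipliers stay bounded. Indeed, in \eqref{ex1} the two minimizers have $x_1=2$ and $|x_2-7|\le\eps/8$, so they remain feasible, and in \eqref{ex2} the argument above gives $\|\mu\|\le2$. The perturbed method runs on $\hat f$, and an $\eps$-approximate local minimizer for $f$ is a $2\eps$-approximate one for $\hat f$. So the lower bounds $\Omega(\eps^{-5})$ and $\Omega(\eps^{-3})$ apply to it.
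\end{remark}

\section{Schedules that attain the lower bounds}\label{upper}

In this section we show that Theorems \ref{low1} and \ref{low2} are tight, for general $f$ and $\cK$. Put
\[
\Gamma=M^2+Mn,\qquad k_0=\Big\lceil\frac{M^7}{\eps^2}\Big\rceil,\qquad\rho_{\rm hi}=\frac{8k_0\Gamma}{\eps^2},\qquad\rho_{\rm lo}=\frac{64M^6\Gamma}{\eps^2}.
\]
Then $\rho_{\rm hi}=\Theta(n\eps^{-4})$, $\rho_{\rm lo}=\Theta(n\eps^{-2})$ and $\rho_{\rm lo}<\rho_{\rm hi}$. In these estimates and in the next theorem, the implied constants depend only on $M$.

A penalty of order $\eps^{-2}$ keeps a descent method nearly feasible once it is so. This observation is standard (see, for example, \cite{LMX,GG}). We show that the larger penalty reaches such a point in $k_0$ steps, after which it can be given up. Under the Slater condition we use Robinson's error bound argument \cite{Rob} instead.

\begin{theorem}\label{up}
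Suppose that Assumption \ref{A} holds, and let $L_k=4M^2\rho_k$. The penalty IHT method generates an $\eps$-approximate local minimizer within
\begin{itemize}
\item[(i)] $O(n2^n\eps^{-4}T)$ iterations, if $\rho_k\equiv\rho_{\rm hi}$;
\item[(ii)] $O(n^3\eps^{-2}T)$ iterations, if $\rho_k=\rho_{\rm hi}$ for $k<k_0$ and $\rho_k=\rho_{\rm lo}$ for $k\ge k_0$;
\item[(iii)] $O(n^3\eps^{-2}T)$ iterations, if the instance is regular and $\rho_k\equiv\rho_{\rm lo}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\rho\ge1$ we have $L:=4M^2\rho\ge2L_\rho$. Put $E_\rho(x)=\Psi_\rho(x)-\min_\cB f$. This quantity does not increase in steps with penalty $\rho$. Since $f$ varies by at most $M^2$ on $\cB$,
\begin{equation}\label{sand}
\frac\rho2d(x)^2\le E_\rho(x)\le\frac\rho2d(x)^2+\Gamma,\qquad x\in\cB .
\end{equation}
Let $\bar x$ be feasible and suppose that $\rho_k=\rho$. Apply Lemma \ref{one}(c) with $y=x^k+\theta(\bar x-x^k)$. By the convexity of $\Phi_\rho$ and $\|y\|_0\le n$,
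\begin{equation}\label{Erec}
E_\rho(x^{k+1})\le(1-\theta)E_\rho(x^k)+\frac L2\theta^2\|\bar x-x^k\|^2+\Gamma,\qquad\theta\in[0,1].
\end{equation}

(i) For $\rho=\rho_{\rm hi}$, \eqref{Erec} and Lemma \ref{rec} give
\[
E_\rho(x^{k_0})\le\frac{8M^4\rho}{k_0}+\Gamma k_0\le\frac{\rho\eps^2}4 .
\]
So $d(x^k)^2\le\eps^2/2$ for all $k\ge k_0$. Now apply Lemma \ref{count} from $x^{k_0}$ with $S=2^n$.

(ii), (iii) Let $\rho=\rho_{\rm lo}$. We claim that there is $k_1=O(\eps^{-2})$ such that $\rho_k=\rho$ for $k\ge k_1$ and
\begin{equation}\label{claim}
E_\rho(x^{k_1})\le\rho\eps^2/2 .
\end{equation}
In case (ii), take $k_1=k_0$ and use \eqref{sand} with $d(x^{k_0})^2\le\eps^2/2$. In case (iii) with $d(x^0)=0$, take $k_1=0$.

Otherwise we have a Slater point $\hat x$. Given $x^k$, let $\delta=d(x^k)$ and $\bar x=(x^k+M\delta\hat x)/(1+M\delta)$. This point is feasible, since $Ax^k-b\in\cK^*+\cU(\delta)$ and $M\delta(A\hat x-b)+\cU(\delta)\subseteq\cK^*$. Moreover $\|\bar x-x^k\|\le M^2\delta$, so $\frac L2\|\bar x-x^k\|^2\le4M^6E_\rho(x^k)$. Taking $\theta=1/(8M^6)$ in \eqref{Erec}, we obtain
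\[
E_\rho(x^{k+1})\le\Big(1-\frac1{16M^6}\Big)E_\rho(x^k)+\Gamma .
\]
Taking $\theta=1$ gives $E_\rho(x^1)\le3M^4\rho$. Since $16M^6\Gamma=\rho\eps^2/4$, \eqref{claim} holds with $k_1=O(\log\eps^{-1})$. This proves the claim.

For $k\ge k_1$ we now have $d(x^k)\le\eps$, and hence $\|\nabla\Phi_\rho(x^k)\|\le M+M\rho\eps\le2M\rho\eps$. Suppose that coordinate $i$ enters the support in step $k$, that is, $x_i^k=0\ne x_i^{k+1}$. By the separability of \eqref{step}, $\partial_i\Phi_\rho(x^k)\,x_i^{k+1}+\lambda\le0$. Thus $|x_i^{k+1}|\ge1/(2M^2\rho\eps)$. By Lemma \ref{one}(b), each entry contributes at least
\[
\frac L4(x_i^{k+1})^2\ge\frac1{4M^2\rho\eps^2}
\]
to the decrease of $E_\rho$. By \eqref{claim} there are at most $2M^2(\rho\eps^2)^2=O(n^2)$ entries from step $k_1$ on. The number of exits exceeds the number of entries by at most $n$. Lemma \ref{count} therefore applies from $x^{k_1}$ with $S=O(n^2)$ and $L=O(n\eps^{-2})$.
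\end{proof}

Fix $n$ and $M$. By Theorems \ref{low1} and \ref{up}(i), the worst-case complexity of the best monotone schedule is $\Theta(\eps^{-4}T)$, and a constant penalty attains it. By Theorems \ref{low2} and \ref{up}(ii), that of the best schedule is $\Theta(\eps^{-2}T)$. By Theorems \ref{low2} and \ref{up}(iii), both are $\Theta(\eps^{-2}T)$ on regular instances. These estimates are uniform in $\sigma\in[0,1]$, and they give the table in Section \ref{intro}.

\section{Penalty continuation on a fixed instance}\label{dyn}

The instances above depend on $\eps$. In this section we show that, when the penalty is raised gradually, a single second-order cone program forces $\Omega(\eps^{-4})$ iterations for all small $\eps$. We take $\cB=\R^2$, so Assumption \ref{A} is no longer imposed.

Let $\rho_{\rm init},\eta>0$ and $\tau>1$. A \emph{continuation run} starts with $\rho=\rho_{\rm init}$ and consists of moves of two kinds:
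\begin{itemize}
\item[1)] an IHT step \eqref{step} with the current $\rho$ and any $L\ge L_\rho$;
\item[2)] a replacement of $\rho$ by a number in $[\rho,\tau\rho]$, allowed only when the restriction of $\nabla\Phi_\rho(x)$ to the support of the current point $x$ has norm at most $\eta$.
\end{itemize}
The dynamic method of Section 4 of \cite{Lu}, with the fixed-step IHT method as inner solver, is of this form. It imposes the additional test $d(x)\le t/\rho$ before each increase.

Given $\lambda>0$, put $\kappa=\lambda/\tau$ and fix $c>\max\{\sqrt{2\tau},\ \eta/\kappa,\ \rho_{\rm init}/\lambda\}$. Let $x^0=(0,c)$, let $\cK=\cK^*=\{(p,q)\in\R\times\R^2:p\ge\|q\|\}$, and define
\begin{equation}\label{ex3}
f(x)=\frac\kappa2\big[(x_1-1)^2+(x_2-c)^2\big],\qquad Ax-b=(x_2,\ x_2,\ 1-x_1).
\end{equation}
Then $L_\rho=\kappa+2\rho$, and the feasible set is $\{1\}\times[0,\infty)$. The feasible index sets are $I=\emptyset$ and $I=\{2\}$. The minimizers $(1,c)$ and $(1,0)$ of $f$ over these sets $\cB_I$ are feasible. So Assumption 1 of \cite{Lu} holds with zero multipliers.

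\begin{theorem}\label{socp}
Consider any continuation run on \eqref{ex3}, and let $x^k$ be the point after $k$ IHT steps. The following statements hold.
\begin{itemize}
\item[(i)] For all $k$, $x_1^k=0$ and $d(x^k)\ge\frac14(c^4+k)^{-1/4}$.
\item[(ii)] If the penalty tends to infinity, then $\|x^k\|\to\infty$.
\item[(iii)] If every increase multiplies $\rho$ by $\tau$ and also requires $d(x)\le t/\rho$, for a fixed finite $t$, then only finitely many increases occur. Thus some inner loop of the dynamic method of \cite{Lu} never terminates.
\end{itemize}
\end{theorem}

\begin{proof}
If $\|q\|\ge|p|$, the distance from $(p,q)$ to $\cK$ is $(\|q\|-p)/\sqrt2$. Hence
\[
d(x)=\frac1{\sqrt2}\Big(\sqrt{x_2^2+(1-x_1)^2}-x_2\Big).
\]
For $s\ge1$ put $R=\sqrt{1+s^2}$, $H=R-s=1/(R+s)$ and $Q(s)=H^2/(2R)$. The function $Q$ is decreasing, and $Q(s)\le1/(8s^3)$. At $x=(0,s)$,
\begin{equation}\label{grad}
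d(x)=\frac H{\sqrt2}\ge\frac1{4s},\qquad\nabla\Phi_\rho(x)=\Big(-\kappa-\frac{\rho H}{2R},\ \ \kappa(s-c)-\rho Q(s)\Big).
\end{equation}
Let $s_\rho>c$ be the zero of the second component. It increases with $\rho$. We claim that throughout the run
\begin{equation}\label{inv3}
x=(0,s),\qquad c\le s\le s_\rho,\qquad\rho Q(s)\le\lambda s .
\end{equation}
This holds initially by the choice of $c$. Before a move of the second kind, $\rho Q(s)\le\kappa(s-c)+\eta\le\kappa s$. Since $\tau\kappa=\lambda$, such a move preserves \eqref{inv3}.

Now consider an IHT step. By \eqref{inv3},
\[
\Big(\frac{\rho H}{2R}\Big)^2=\rho\,\frac{\rho Q(s)}{2R}\le\frac{\rho\lambda}2,\qquad\text{so}\qquad|\partial_1\Phi_\rho(x)|^2\le2\kappa^2+\rho\lambda<2\lambda L .
\]
By Lemma \ref{one}(a), the first coordinate stays zero. Since $0\le-\partial_2\Phi_\rho(x)\le L(s_\rho-s)$, the gradient step moves $s$ to some $s^+\in[s,s_\rho]$. It is not thresholded, because $c^2>2\tau\ge2\lambda/L$. As $Q$ is decreasing, \eqref{inv3} is preserved. This proves the claim.

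(i) We have $s^+-s\le\rho Q(s)/L\le1/(16s^3)$, which implies $(s^+)^4\le s^4+1$. Hence $x_2^k\le(c^4+k)^{1/4}$, and (i) follows from \eqref{grad}.

(ii) As $\rho\to\infty$, the inequality $\rho Q(s)\le\lambda s$ forces $s\to\infty$.

(iii) From $\kappa(s_\rho-c)\le\rho/(8s_\rho^3)$ we get $s_\rho=O(\rho^{1/4})$ as $\rho\to\infty$. Thus $\rho\,d(x)\ge\rho/(4s_\rho)>t$ for all sufficiently large $\rho$, and then the test cannot be passed.
\end{proof}

\section{Concluding remarks}\label{conclude}

In this paper we found the worst-case order of the penalty IHT method in fixed dimension, with bounded data and Lipschitz step sizes, for both monotone and arbitrary schedules. Two separate effects make it slower than the penalty method for convex problems. Bringing a needed coordinate into the support can require a penalty of order $\eps^{-4}$, and a monotone schedule pays for this in every later step. Keeping a small coordinate in the support can require steps of order $\eps^2$, and no schedule avoids that cost.

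Our lower bounds concern this family of methods. They are not oracle lower bounds for \eqref{P}. For the line search variant of \cite{Lu} we proved only that a penalty of order $\eps^{-4}$ can be necessary, and its iteration complexity remains to be determined. We also do not know the sharp dependence on $n$, in particular whether the factor $2^n$ in Theorem \ref{up}(i) can be replaced by a polynomial.

\begin{thebibliography}{99}

\bibitem{BE} A.~Beck and Y.~C.~Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. {\em SIAM J. Optim.}, 23:1480--1509, 2013.

\bibitem{BM} E.~G.~Birgin and J.~M.~Mart\'inez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404, 2026.

\bibitem{BD} T.~Blumensath and M.~E.~Davies. Iterative thresholding for sparse approximations. {\em J. Fourier Anal. Appl.}, 14:629--654, 2008.

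\bibitem{DJKM} A.~De Marchi, X.~Jia, C.~Kanzow, and P.~Mehlitz. Constrained composite optimization and augmented Lagrangian methods. arXiv:2203.05276, 2022.

\bibitem{GG} F.~Goyens and G.~N.~Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134, 2026.

\bibitem{HM} H.~Hazimeh and R.~Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. arXiv:1803.01454, 2018.

\bibitem{KMM} W.~Kong, J.~G.~Melo, and R.~D.~C.~Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. {\em SIAM J. Optim.}, 29:2566--2593, 2019.

\bibitem{LM} G.~Lan and R.~D.~C.~Monteiro. Iteration-complexity of first-order penalty methods for convex programming. {\em Math. Program.}, 138:115--139, 2013.

\bibitem{LFL} H.~Li, C.~Fang, and Z.~Lin. Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization. arXiv:1711.10802, 2017.

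\bibitem{LMX} Q.~Lin, R.~Ma, and Y.~Xu. Inexact proximal-point penalty methods for constrained non-convex optimization. arXiv:1908.11518, 2019.

\bibitem{Lu} Z.~Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. {\em Math. Program.}, 147:125--154, 2014. Statements and numbering refer to the preprint arXiv:1211.0056.

\bibitem{LZ} Z.~Lu and Y.~Zhang. Sparse approximation via penalty decomposition methods. {\em SIAM J. Optim.}, 23:2448--2478, 2013.

\bibitem{NPG} I.~Necoara, A.~Patrascu, and F.~Glineur. Complexity of first order inexact Lagrangian and penalty methods for conic convex programming. arXiv:1506.05320, 2015.

\bibitem{Nes} Yu.~Nesterov. Gradient methods for minimizing composite functions. {\em Math. Program.}, 140:125--161, 2013.

\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. {\em Math. Program.}, 185:1--35, 2021.

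\bibitem{Rob} S.~M.~Robinson. An application of error bounds for convex programming in a linear space. {\em SIAM J. Control}, 13:271--273, 1975.

\end{thebibliography}
\end{document}
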